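# Order-optimal control sets for the quantile hedging problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy timestepping schemes for the quantile hedging price restrict the volatility of the success probability to a finite set $K\subset\mathbb R^d$ and solve one PDE per element of $K$. We ask which sets are good and how large they must be. We assume bounded Lipschitz coefficients and payoffs and a Lipschitz driver. The error due to $K$ is measured in the uniform norm, in the worst case over a class of markets. With $N$ controls, the smallest error has exact order $N^{-1/d}$ in general, $(\log N/N)^{2/d}$ for $C^{1,1}$ data, and $N^{-2/d}$ in the linear Black-Scholes model. Explicit sets attain these orders, whereas evenly spaced points of the sphere attain none of them. In the general class, the error of an arbitrary set equals its covering radius in the chordal metric, up to a sub-polynomial factor.

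## 1 Introduction

This work concerns the choice of the control set in numerical methods for quantile hedging. The quantile hedging price, introduced by Föllmer and Leukert [12], is the least capital which finances a non-negative terminal wealth covering a claim with probability $p$. Following [6, 5], one computes it by treating the conditional probability of success as a controlled martingale.

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)_{t\ge0}$, and let $\mathbb H^2$ be the space of predictable square-integrable processes. For $(t,x,p)\in[0,T]\times\mathbb R^d\times[0,1]$ and $\gamma\in\mathbb H^2$ depending on the increments of $W$ after $t$, consider

$$
\begin{aligned}
X_s&=x+\int_t^s\mu(X_u)\,du+\int_t^s\sigma(X_u)\,dW_u,\qquad P^\gamma_s=p+\int_t^{s\wedge\theta^\gamma}\gamma_u\cdot dW_u,\\
Y_s&=g(X_T)P^\gamma_T+\int_s^Tf(u,X_u,Y_u,Z_u)\,du-\int_s^TZ_u\cdot dW_u .
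\end{aligned}\tag{1.1}
$$

Here $\theta^\gamma$ is the hitting time of $\{0,1\}$ by $P^\gamma$, capped at $T$. We call $(\mu,\sigma,f,g)$ a *market* and write $J(\gamma):=Y_t$. For a non-empty closed set $K\subset\mathbb R^d$, let

$$v_K(t,x,p):=\inf\{J(\gamma):\gamma\text{ takes its values in }K\}.$$

For $t<T$, the function $v:=v_{\mathbb R^d}$ is the quantile hedging price [2, Sections 2.3 and 2.4]. Clearly $v_K\ge v$.

Bénézet, Chassagneux and Reisinger [1] approximate $v$ by first replacing $\mathbb R^d$ with a finite set $K$. Their piecewise constant policy timestepping (PCPT) scheme then solves one semi-linear PDE for each element of $K$ at each time step. Building on [4, 7], they identify $a\in\mathbb R^d$ with the point $(1,a)/\sqrt{1+|a|^2}$ of the unit sphere, and they prove that $v_K\to v$ along increasing sets which become dense. Since every control has to be paid for, we ask:

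> *Where should $N$ controls be placed, and how small can $v_K-v$ then be?*

Our first contribution is a two-sided estimate for an arbitrary set (Theorem 2.1). Over Lipschitz markets, the worst-case error is governed by $\sup_a\operatorname{dist}(a,K)/\max(1,|a|^2)$. This is a covering radius for the stereographic projection, which differs from the projection above when $d\ge2$. A further sub-polynomial loss can occur, and refining $K$ near the origin removes it.

Our second contribution is the exact order of the best worst-case error with $N$ controls (Theorem 2.2). Under assumption (H) below, and in the uniform norm, it is as follows.

| Class of markets | Best error with $N$ controls |
|---|---|
| Lipschitz data | $N^{-1/d}$ |
| $C^{1,1}$ data, non-linear driver allowed | $(\log N/N)^{2/d}$ |
| Linear Black-Scholes model, Lipschitz payoff | $N^{-2/d}$ |

No convexity of $f$ and no ellipticity are assumed. The first lower bound already holds in a single market with a convex driver.

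**Example 1.1.** For $d=1$, the $4n-1$ controls $0$, $\pm(j/n)^3$, $\pm(n/j)^3$, $1\le j\le n$, give an error $O(n^{-1})$ in the first class and $O(n^{-2})$ in the third.

The closest earlier result is due to Bénézet, Nefzaoui-Blanchard and Pulido [3]. In linear markets, with data of linear growth, they bound the error made by restricting the controls to a ball and freezing them in time. They obtain every order below $1/8$ in the time step. Their control sets are infinite, so our question does not arise there. When the original control set is compact, finite subsets are usually handled by continuous dependence estimates [14, 10]. The order $N^{-1/d}$ is known for quantised compact action spaces in discrete time [17]. These results cover neither unbounded volatility controls nor absorption. We know of no earlier rate in the number of controls for quantile hedging.

For large controls, we leave the path of $P^\gamma$ unchanged and instead rotate and time-change the Brownian motion. Time changes are classical in singular control [15, 9]. The additional point here is to round up or down according to the lag of the new clock. We also borrow graded grids from quantisation [13], mean-preserving random rounding from [16], and, in Section 3, the regularisation of the dual problem used in [3].

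Section 2 states the main results and proves the upper bounds for non-linear markets. Section 3 treats the Black-Scholes model and Section 4 the lower bounds. Standard estimates are gathered in the appendix.

**Notations.** The constants $c,C>0$ depend only on $d$, $T$ and the constant $L$ of (H), and $\asymp$ denotes two-sided bounds with such constants. Matrices carry the operator norm, and $\|\cdot\|_q$ is the $L^q(\mathbb P)$ norm. A process is *simple* if, on each cell $(t_i,t_{i+1}]$ of a deterministic grid, it equals an $\mathcal F_{t_i}$-measurable variable with finitely many values. We prove the upper bounds for $t=0$ and $0<p<1$. The constants remain valid for shorter horizons, and $v_K=v$ when $p\in\{0,1\}$.

## 2 The error of a control set

We fix $T>0$ and $L\ge1$, and assume throughout:

**(H)** (i) The functions $\mu,\sigma$ are bounded by $L$ and $L$-Lipschitz, and $g:\mathbb R^d\to[0,1]$ is $L$-Lipschitz.

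(ii) The driver $f$ is $L$-Lipschitz in each of its four arguments, non-increasing in $y$, and $f(t,x,0,0)=0$.

Let $\mathcal M_{\rm Lip}$ be the class of all such markets. We consider two subclasses.

- In $\mathcal M_{\rm sm}$, the functions $\mu,\sigma,g$ and $f(t,\cdot)$ have $L$-Lipschitz first derivatives.
- In $\mathcal M_{\rm BS}$, the coefficients $\mu,\sigma$ are constant and $f=-ry-\lambda\cdot z$ with constant $r,\lambda$.

For each class we set

$$\mathcal E_\bullet(K):=\sup_{\mathcal M_\bullet}\ \sup_{t,x,p}\,(v_K-v)(t,x,p)\in[0,1].$$

### 2.1 Main results

We measure the gaps of $K$ by

$$\chi_i(K):=1\wedge\sup_{a\ne0}\frac{\operatorname{dist}(a,K)}{w_i(a)},\qquad i=0,1,2,$$

where

$$w_0=\max(1,|a|^2),\qquad w_1=\max(|a|^{2/3},|a|^2),\qquad w_2=\max(|a|^{2/3},|a|^{4/3}).$$

Thus $\chi_0\le\chi_1\le\chi_2$, and $\chi_1(K)<1$ forces $0\in K$. We also put

$$\omega(s):=s\exp\big(L\sqrt{2T\log(1/s)}\big),\qquad\omega(0):=0 .$$

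**Theorem 2.1.** *Let $K\subset\mathbb R^d$ be non-empty and closed.*

*(i) We have*
$$c\,\chi_0(K)\le\mathcal E_{\rm Lip}(K)\le C\min\{\omega(\chi_0(K)),\,\chi_1(K)\}.$$

*(ii) If $0<\rho\le c$ and $K$ has at most one point in $\{|a|<\rho\}$, then in each of the three classes*
$$\mathcal E_\bullet(K)\ge c\,\omega(\rho)/\log(1/\rho).$$

*Proof.* The upper bounds are trivial if $\chi_0>1/8$, and follow from Propositions 2.1 and 2.2 otherwise. The lower bounds are Propositions 4.1(i) and 4.3(i). ∎

**Theorem 2.2.** *For $N\ge2$, the infima being taken over sets with at most $N$ elements,*

$$\inf_K\mathcal E_{\rm Lip}(K)\asymp N^{-1/d},\qquad\inf_K\mathcal E_{\rm sm}(K)\asymp\Big(\frac{\log N}N\Big)^{2/d},\qquad\inf_K\mathcal E_{\rm BS}(K)\asymp N^{-2/d}.$$

*Proof.* The lower bounds are Propositions 4.2, 4.1(ii) and 4.3(ii). For the upper bounds we may take $N$ large.

1\. Let $K_n$ consist of the points $|u|^2u$ with $u\in n^{-1}\mathbb Z^d$, $|u|\le1$, together with the images of the non-zero ones under the inversion $\iota(a)=a/|a|^2$. It has at most $2(2n+1)^d$ elements. Put $\varepsilon=3\sqrt d/n$.

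For $|a|\le1$, write $a=|u|^2u$ and round the coordinates of $u$ towards zero. This gives a point of $K_n$ within $\varepsilon|a|^{2/3}$ of $a$.

For $|a|>1$, take in this way $k$ with $|k-\iota(a)|\le\varepsilon|a|^{-2/3}$. If $\varepsilon|a|^{1/3}\le1/2$, then $|k|\ge1/(2|a|)$ and
$$|\iota(k)-a|=\frac{|a|\,|k-\iota(a)|}{|k|}\le2\varepsilon|a|^{4/3}.$$
Otherwise $|a-0|\le2\varepsilon|a|^{4/3}$. Hence $\chi_1(K_n)\le\chi_2(K_n)\le2\varepsilon$. Theorem 2.1 and Theorem 3.1 give the first and third upper bounds.

2\. Take an $\varepsilon$-net of $\{1\le|a|\le2\}$ with at most $C\varepsilon^{-d}$ points, its dilates by $2^j$ for $|j|\le C\log(1/\varepsilon)$, and the origin. This set satisfies the hypothesis of Proposition 2.3 and has at most $C\varepsilon^{-d}\log(1/\varepsilon)$ elements. Choosing for $\varepsilon$ a large multiple of $(\log N/N)^{1/d}$ gives the second upper bound. ∎

**Remark 2.1.** (i) With $\langle a\rangle=\sqrt{1+|a|^2}$, the chordal distance of the stereographic projection is proportional to $|a-k|/(\langle a\rangle\langle k\rangle)$. The covering radius of $K$ for this distance is comparable to $\chi_0(K)$. Indeed, suppose that one of the two is at most a small number $s$. When $\langle a\rangle\le c/s$, the corresponding nearest point satisfies $\langle k\rangle\asymp\langle a\rangle$. The remaining $a$ form a chordal ball of radius $O(s)$ around infinity, and they satisfy $\operatorname{dist}(a,K)\le2|a|\le Cs|a|^2$.

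(ii) For $d\ge2$, remove from $\mathbb R^d$ the part $|a|>s^{-1/2}$ of an open cone of aperture $\sqrt s$. This leaves a hole of size $\sqrt s$ in the hemisphere used in [1], but costs only $O(s)$.

(iii) If $N$ points of that hemisphere are $cN^{-1/d}$-separated, Theorem 2.1(ii) applies with $\rho\asymp N^{-1/d}$. Their error is thus at least $cN^{-1/d}e^{c\sqrt{\log N}}$, even in $\mathcal M_{\rm BS}$. The proof locates this error near $p=1$.

(iv) Let $M\ge1$. The ball of radius $M$ has $\chi_0=\chi_1=1/(4M)$, so $\mathcal E_{\rm Lip}\asymp1/M$. For $d=1$, the same order holds for $\{0\}\cup\{\pm M/j:j\ge1\}$, since $\operatorname{dist}(a,K)\le a^2/M$. With $M=\sigma/\delta$, this is the closure of the set of controls which fit the meshes of [1, Section 3].

### 2.2 A change of clock and frame

Let $\gamma$ be a simple control, with associated processes $(X,P,Y,Z)$. Let $\Gamma=mO$ be a simple process, with $m\ge1/2$ scalar and $O$ orthogonal. We define

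$$\tau_t=\int_0^tm^2ds,\qquad S=T\wedge\inf\{t:\tau_t\ge T\},$$
$$\Delta=\sup_{t\le S}|\tau_t-t|,\qquad A=\Delta+\int_0^T|\Gamma-I|^2dt .$$

Since $\max(S,\tau_S)=T$, both $T-S$ and $T-\tau_S$ are at most $\Delta$. Also $\Delta\le T$.

**Lemma 2.1.** *Assume that $\Gamma^{-\top}\gamma\in K$ on $(0,\theta^\gamma]$. There are adapted processes $(\hat X,\hat Y,\hat Z)$ on $[0,S]$ with $\hat X_0=x$, $\hat Y_0\ge v_K(0,x,p)$ and*

$$
\begin{aligned}
d\hat X&=m^2\mu(\hat X)\,dt+\sigma(\hat X)\Gamma\,dW,\\
-d\hat Y&=m^2f(\tau,\hat X,\hat Y,\Gamma^{-\top}\hat Z)\,dt-\hat Z\cdot dW .
\end{aligned}\tag{2.1}
$$

*The differences $\delta X=\hat X-X$, $\delta Y=\hat Y-Y$, $\delta Z=\hat Z-Z$ satisfy, for $q\ge2$,*

$$\big|\delta Y_S-P_S\,(g(\hat X_S)-g(X_S))\big|\le C\sqrt\Delta,\tag{2.2}$$

$$\Big\|\sup_{[0,S]}(|\delta X|+|\delta Y|)+\Big(\int_0^S|\delta Z|^2dt\Big)^{1/2}\Big\|_q\le C_q\|\sqrt A+A\|_{2q}.\tag{2.3}$$

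*Proof.* 1. After $T$, let $\Gamma=I$ and let $\gamma$ be a fixed element of $K$. Define $B$ by $B_{\tau_t}=\int_0^t\Gamma\,dW$. By Lévy's theorem, $B$ is a Brownian motion for $(\mathcal F_{\tau^{-1}(s)})$. Let $\mathcal G$ be its own augmented filtration. On a cell where $\Gamma=\Gamma_i$ and $m=m_i$,

$$W_t-W_{t_i}=\Gamma_i^{-1}\big(B_{\tau_{t_i}+m_i^2(t-t_i)}-B_{\tau_{t_i}}\big).$$

By induction, $\tau_{t_i}$ is a $\mathcal G$-stopping time and $\mathcal F_{t_i}\subset\mathcal G_{\tau_{t_i}}$. Hence $\tilde\gamma_{\tau_t}:=\Gamma_t^{-\top}\gamma_t$ defines a $\mathcal G$-predictable control, and
$$\int_0^{\tau_t}\tilde\gamma\cdot dB=\int_0^t\gamma\cdot dW.$$

Let $(\tilde X,\tilde P,\tilde Y,\tilde Z)$ solve (1.1) on $[0,T]$ for $(B,\tilde\gamma)$. Then $\tilde P_\tau=P$ on $[0,S]$, and $\tilde\gamma$ is $K$-valued until absorption. Therefore $\tilde Y_0\ge v_K(0,x,p)$. The processes $\hat X=\tilde X_\tau$, $\hat Y=\tilde Y_\tau$, $\hat Z=\Gamma^\top\tilde Z_\tau$ satisfy (2.1). Lemma 6.1(i), applied to $Y$ at time $S$ and to $\tilde Y$ at time $\tau_S$, gives (2.2).

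2\. Put $\ell=|\Gamma-I|$. Then $|m-1|\le\ell$, so that $|m^2-1|\le2\ell+\ell^2$ and $|m^2-1|/m\le3\ell$. The Burkholder-Davis-Gundy and Gronwall inequalities give
$$\|\sup|\delta X|\|_q\le C_q\|\sqrt A+A\|_q.$$
Since $0\le\hat Y\le1$ and $|\Gamma^{-\top}\hat Z|=|\hat Z|/m$,

$$\big|m^2f(\tau,\hat X,\hat Y,\Gamma^{-\top}\hat Z)-f(t,X,\hat Y,\hat Z)\big|\le C\big(\ell+\ell^2+\ell|\hat Z|+\Delta+|\delta X|\big).$$

By Lemma 6.1(i), the variable $\int_0^S|\hat Z|^2dt=\int_0^{\tau_S}|\tilde Z|^2ds$ is bounded in every $L^q$. The integral over $[0,S]$ of the right-hand side therefore has $L^q$ norm at most $C_q\|\sqrt A+A\|_{2q}$. So has $\delta Y_S$, by (2.2). Estimate (6.1) now yields (2.3). ∎

To turn a control $a$ into $k$, where $a\cdot k>0$, we use

$$\Gamma(a,k):=\frac{|a|}{|k|}\Big(I+Q+\frac{Q^2}{1+\bar a\cdot\bar k}\Big),\qquad Q=\bar k\bar a^\top-\bar a\bar k^\top,$$

with $\bar a=a/|a|$ and $\bar k=k/|k|$. The bracket is the plane rotation taking $\bar a$ to $\bar k$, so $\Gamma(a,k)^{-\top}a=k$. The map $\Gamma$ is smooth and homogeneous of degree zero, and $\Gamma(a,a)=I$. Thus

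$$|\Gamma(a,k)-I|\le C|k-a|/|a|\qquad\text{if }|k-a|\le|a|/2.\tag{2.4}$$

### 2.3 Large and small controls

We pass from $K$ to $\mathbb R^d$ through the intermediate set $K^\circ:=K\cup\{|a|\ge1\}$.

**Proposition 2.1.** *If $\varepsilon:=\chi_0(K)\le1/8$, then $v_K\le v_{K^\circ}+C\varepsilon$.*

*Proof.* 1. We may assume $\varepsilon>0$. Let $M=1/(8\varepsilon)$. For $1\le|a|\le M$, let $k^\pm(a)$ be a point of $K$ nearest to $(1\pm2\varepsilon|a|)a$. The distance between the two is at most $2\varepsilon|a|^2$, so

$$|k^-(a)|\le|a|\le|k^+(a)|,\qquad|k^\pm(a)-a|\le4\varepsilon|a|^2\le|a|/2 .$$

For $|a|>M$, set $k^\pm(a):=k^-(Ma/|a|)$, whose norm lies in $[M/2,M]$. In this case $1\le|a|/|k^\pm(a)|\le16\varepsilon|a|$. Using (2.4) in the first case, we get in both
$$|\Gamma(a,k^\pm(a))-I|\le C\varepsilon|a|.$$

2\. Let $\gamma$ be simple and $K^\circ$-valued. Refine its grid until the mesh $h$ satisfies $h\le\varepsilon^2$ and $h\sup|\gamma|^2\le1$. On a cell $(t_i,t_{i+1}]$ where $\gamma=a$, take $\Gamma=I$ if $a\in K$ or $\theta^\gamma\le t_i$. Otherwise take

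$$\Gamma=\Gamma(a,k^+(a))\ \text{ if }\tau_{t_i}\ge t_i,\qquad\Gamma=\Gamma(a,k^-(a))\ \text{ if }\tau_{t_i}<t_i .$$

The integral of $|\gamma|^2$ over the cells where $\Gamma\ne I$ is at most $1+\langle P\rangle_T$.

On a cell where $|a|\le M$ or $\Gamma=I$, the lag $\tau_t-t$ moves in the direction of zero, by at most $3h$. There $|\tau_t-t|\le\max(|\tau_{t_i}-t_i|,3h)$. On any other cell, the lag changes by at most $\int m^2dt\le C\varepsilon^2\int|\gamma|^2dt$. It follows that

$$A\le C\varepsilon^2(1+\langle P\rangle_T).$$

Lemmas 2.1 and 6.1(i) give $v_K\le J(\gamma)+C\varepsilon$. Simple controls suffice by Lemma 6.1(iii). ∎

For small controls we perturb $P$ itself. The danger is that the perturbed process is absorbed at $1$ too early. In the second part of the next proof we avoid this by tracking $1-P$ in relative terms.

**Proposition 2.2.** *We have $v_{K^\circ}\le v+C\min\{\omega(\chi_0(K)),\chi_1(K)\}$.*

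*Proof.* Each bound is trivial when the corresponding $\chi_i$ is $0$ or $1$. Let $\Pi$ be a Borel nearest-point map onto $K^\circ$.

1\. We have $|\Pi(a)-a|\le\chi_0$. By Lemma 6.1(ii)-(iii), for $q>1$,

$$J(\Pi(\gamma))-J(\gamma)\le e^{(q-1)L^2T/2}(\chi_0\sqrt T)^{1-1/q}.$$

The choice $q=1+\sqrt{2\log(1/\chi_0)/(L^2T)}$ bounds this by $C\omega(\chi_0)$.

2\. Let $\varepsilon=\chi_1$, so that $|\Pi(a)-a|\le\varepsilon|a|^{2/3}$. For simple $\gamma$, put $\alpha=(1-\eta)\gamma\mathbf 1_{[0,\theta^\gamma]}$. Then $J(\alpha)\to J(\gamma)$ as $\eta\downarrow0$, and $R:=1-P^\alpha$ is bounded away from zero.

We construct a control $\tilde\alpha$ together with $\tilde R=1-P^{\tilde\alpha}$ and $M=\tilde R/R$. Starting from $\nu_0=0$, set $\tilde\alpha=\Pi(M_{\nu_j}\alpha)$ on $(\nu_j,\nu_{j+1}]$, where $\nu_{j+1}$ is the next time at which $|M-M_{\nu_j}|=\varepsilon$. We stop at the first time $\nu$ at which $|M-1|=1/2$, or $\tilde R=1$, or $t=T$. Afterwards we take $\tilde\alpha=0\in K$.

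The process $M$ is an Itô process with bounded coefficients, so the $\nu_j$ do not accumulate. Up to time $\nu$,

$$|\tilde\alpha-M\alpha|\le2\varepsilon(|\alpha|^{2/3}+|\alpha|).$$

3\. By Itô's formula, $V:=(\tilde R-R)^2/R$ has drift $|\tilde\alpha-M\alpha|^2/R$, and $\sqrt R$ has drift $-\frac18|\alpha|^2R^{-3/2}$. The latter gives $\mathbb E\int_0^T|\alpha|^2R^{-3/2}dt\le8$. Since $|\alpha|^{4/3}/R=(|\alpha|^2R^{-3/2})^{2/3}$ and $R\le1$,

$$\mathbb E[V_\nu]\le C\varepsilon^2\,\mathbb E\int_0^T\big(1+|\alpha|^2R^{-3/2}\big)dt\le C\varepsilon^2 .$$

Let $\xi=(P^{\tilde\alpha}_T-P^\alpha_T)^+=(R_T-\tilde R_\nu)^+$. There are three cases.

- If $\tilde R_\nu=1$, then $\xi=0$.
- If $\nu=T$, then $\xi^2\le V_\nu$.
- If $|M_\nu-1|=1/2$, then $\mathbb E[\xi^2|\mathcal F_\nu]\le\mathbb E[R_T|\mathcal F_\nu]=R_\nu=4V_\nu$.

Thus $\|\xi\|_2\le C\varepsilon$, and Lemma 6.1(ii) with $q=2$ gives $J(\tilde\alpha)\le J(\alpha)+C\varepsilon$. ∎

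### 2.4 Second order in smooth markets

With smooth data, the first-order effect of $\Gamma$ is linear, and we can cancel it by rounding at random.

**Proposition 2.3.** *Let $0<\varepsilon\le c$. If $0\in K$ and $\operatorname{dist}(a,K)\le\varepsilon|a|$ whenever $\varepsilon^6/2\le|a|\le2\varepsilon^{-2}$, then $\mathcal E_{\rm sm}(K)\le C\varepsilon^2$.*

*Proof.* The set $K'=\{0\}\cup\{\varepsilon^6\le|a|\le\varepsilon^{-2}\}$ has $\chi_1(K')\le\varepsilon^2$. By Propositions 2.1 and 2.2, it is enough to prove $v_K\le J(\gamma)+C\varepsilon^2$ for simple $K'$-valued $\gamma$.

1\. For $a\in K'\setminus\{0\}$, we construct a random element $k$ of $K$, on an auxiliary finite probability space with expectation $\mathbf E$, such that

$$|k-a|\le7\varepsilon|a|,\qquad|\mathbf Ek-a|\le C\varepsilon^2|a|,\qquad\mathbf E\big[|a|^2/|k|^2\big]=1.\tag{2.5}$$

Let $b=(1+s)a$ with $|s|\le\varepsilon$, and let $\rho=2\varepsilon|a|$. For every unit vector $u$, some $k\in K$ lies within $\rho$ of $b+2\rho u$. It satisfies $|k-b|\le3\rho$ and $u\cdot(k-b)>0$. By separation, $b$ is a finite convex combination of points of $K$ within $3\rho$ of $b$.

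For the corresponding law, Taylor's formula gives $\mathbf E[|a|^2/|k|^2]=1-2s+O(\varepsilon^2)$. For $s=\pm C_1\varepsilon^2$ with $C_1$ large, the two values lie on opposite sides of $1$. A mixture of the two laws satisfies (2.5).

2\. Draw such a $k$ independently for each cell and each possible non-zero value of $\gamma$. Every draw defines a simple process $\Gamma=\Gamma(\gamma,k)$, with $\Gamma=I$ where $\gamma=0$, to which Lemma 2.1 applies. Put
$$\Theta=(m^2-1,\ \Gamma-I,\ \Gamma^{-\top}-I).$$
By (2.5) and Taylor's formula, at every time and for every Brownian path,

$$|\Theta|\le C\varepsilon,\qquad|\mathbf E\Theta|\le C\varepsilon^2.\tag{2.6}$$

For a fixed Brownian path, $\tau_{t_i}-t_i$ is a sum of independent centred variables. Doob's inequality gives $\mathbf E[\Delta^2]\le Ch$, where $h$ is the mesh. As $\Delta\le T$, we get $\mathbf E\|\sqrt\Delta\|_8\to0$ when the grid is refined with $\gamma$ fixed.

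3\. Fix a draw and write $\kappa=\varepsilon^2+\|\sqrt\Delta\|_8$. By (2.3) with $q=4$, the variables $\sup|\delta X|^2$, $\sup|\delta Y|^2$ and $\int_0^S|\delta Z|^2dt$ are $O(\kappa)$ in $L^2$.

Below, $\mu,\sigma,f$ and their derivatives are evaluated along $(t,X,Y,Z)$. Define on $[0,T]$

$$
\begin{aligned}
d\xi&=\big(\nabla\mu\,\xi+(m^2-1)\mu\big)dt+\big(\nabla\sigma\,\xi+\sigma(\Gamma-I)\big)dW,&\xi_0&=0,\\
dH&=H(f_y\,dt+f_z\cdot dW),&H_0&=1 .
\end{aligned}
$$

The process $\delta X-\xi$ solves the linearised forward equation with sources bounded by $C(\varepsilon^2+|\delta X|^2)$. Hence $\|\sup_{[0,S]}|\delta X-\xi|\|_2\le C\kappa$.

By (2.1), the driver of $\delta Y$ is $f_y\delta Y+f_z\cdot\delta Z+F+\mathcal R$, where

$$F=f_x\cdot\xi+(m^2-1)f+f_z\cdot(\Gamma^{-\top}-I)Z,$$

$$|\mathcal R|\le C\big(\Delta+|\delta X-\xi|+|\delta X|^2+|\delta Y|^2+|\delta Z|^2+\varepsilon^2(1+|Z|^2)\big).$$

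Itô's formula for $H\,\delta Y$, together with (2.2), yields

$$\delta Y_0=\mathbb E\Big[H_SP_S\nabla g(X_S)\cdot\xi_S+\int_0^SHF\,dt\Big]+O(\kappa).$$

4\. We may replace $S$ by $T$ in this expression at a cost $O(\kappa)$. Indeed, $P_S$ can be replaced by $P_T$ by optional sampling. Since $T-S\le\Delta$, the increments of $H,X,\xi$ over $[S,T]$ are $O(\|\sqrt\Delta\|_8)$ in $L^4$, and $\int_S^T|HF|\,dt$ is $O(\|\sqrt\Delta\|_8)$ in $L^1$.

Call the resulting expectation $\Lambda(\Theta)$. The functional $\Lambda$ is linear, does not depend on the draw, and satisfies $|\Lambda(\Theta)|\le C\|\Theta\|_\infty$. We have shown that, for every draw,

$$v_K\le J(\gamma)+\Lambda(\Theta)+C\kappa .$$

We apply $\mathbf E$, use (2.6), and let $h\to0$. ∎

## 3 The Black-Scholes model: second order for Lipschitz payoffs

In the linear model with constant coefficients, the payoff need not be smooth and the logarithm disappears.

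**Theorem 3.1.** *For every finite set $K$, we have $\mathcal E_{\rm BS}(K)\le C\chi_2(K)^2$.*

*Proof.* We may assume $\varepsilon:=\chi_2(K)\le1/8$. Here $J(\gamma)=\mathbb E[\Xi(W_T)P^\gamma_T]$, where

$$\Xi(w)=e^{-rT-\lambda\cdot w-|\lambda|^2T/2}g(x+\mu T+\sigma w)\ge0,\qquad\Xi+|\nabla\Xi|\le Ce^{L|w|}\ \text{ a.e.}$$

1\. Let $\Psi(y)=\varepsilon^2\log(1+e^{y/\varepsilon^2})$, so that $y^+\le\Psi(y)\le y^++\varepsilon^2$. With $s=T-t$, define

$$G(t,w,q)=\mathbb E\,\Psi\big(q-\Xi(w+W_s)\big),\qquad U(t,w,p)=\sup_{q\in\mathbb R}\{pq-G(t,w,q)\}.$$

For $t<T$, the function $G$ is smooth and solves the backward heat equation in $(t,w)$. Moreover $G_{qq}>0$, and $G_q$ ranges over $(0,1)$. Hence $U$ is smooth for $t<T$ and $0<p<1$.

Evaluate the derivatives of $G$ at the point where $G_q=p$, and set $a^*=\nabla_wG_q$. Differentiating the Legendre transform gives, for $k\in\mathbb R^d$,

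$$\mathcal L^kU:=U_t+\tfrac12\Delta_wU+k\cdot\nabla_wU_p+\tfrac12|k|^2U_{pp}=\frac{|k-a^*|^2}{2G_{qq}}.\tag{3.1}$$

For all $q$ and $\gamma$, we have $G(0,0,q)\ge\mathbb E[(q-\Xi(W_T))P_T^\gamma]=pq-J(\gamma)$. Thus $U(0,0,p)\le v(0,x,p)$.

Next, let $q$ be a $p$-quantile of $\Xi=\Xi(w+W_s)$. Let $\zeta\in[0,1]$ have mean $p$, with $\zeta=1$ on $\{\Xi<q\}$ and $\zeta=0$ on $\{\Xi>q\}$. Then
$$U+\varepsilon^2\ge pq-\mathbb E(q-\Xi)^+=\mathbb E[\Xi\zeta]\ge0.$$
Since $\operatorname{Var}\zeta\le p(1-p)$ and $\operatorname{Var}\Xi\le Cse^{2L|w|}$, this also gives

$$p\,\mathbb E\,\Xi(w+W_s)\le U(t,w,p)+\varepsilon^2+Ce^{L|w|}\sqrt{s\,p(1-p)}.\tag{3.2}$$

2\. We bound $G_{qq}$ from below. Let $\mathsf N$ be a standard Gaussian vector and $u(y)=\Psi'(q-\Xi(w+\sqrt sy))\in(0,1)$. Then
$$\sqrt s\,a^*=\mathbb E\nabla u(\mathsf N)=\mathbb E[\mathsf Nu(\mathsf N)],$$
so $b:=\sqrt s|a^*|\le1$.

Split $\mathbb E\nabla u(\mathsf N)$ with a $1$-Lipschitz cut-off, equal to $1$ on $\{|y|\le R\}$ and to $0$ on $\{|y|\ge R+1\}$. In the inner part we use $|\nabla u|=\sqrt s|\nabla\Xi|\Psi''$. In the outer part we integrate by parts, which bounds it by $\mathbb E[(1+|\mathsf N|)\mathbf 1_{|\mathsf N|>R}]$. For some $C_0\ge1$, we obtain

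$$b\le C\sqrt s\,e^{L|w|+L\sqrt TR}\,G_{qq}+C_0e^{-R^2/4}.$$

If $b>0$, choose $R=2\sqrt{\log(2C_0/b)}$. The last term is then $b/2$, and $e^{L\sqrt TR}\le Cb^{-1/3}$. Hence

$$|a^*|^{4/3}\le Ce^{L|w|}s^{-1/6}\,G_{qq}.\tag{3.3}$$

3\. Suppose that $s\ge\varepsilon^4$, so that $|a^*|\le\varepsilon^{-2}$. Let $k\in K$ be nearest to $a^*$. If $|a^*|\ge1$, then $|k-a^*|\le\varepsilon^{1/3}|a^*|\le|a^*|/2$. In all cases, therefore, $|a^*|\le1+2|k|$. By (3.1), (3.3) and Young's inequality,

$$\mathcal L^kU\le C\varepsilon^2e^{L|w|}s^{-1/6}\max(1,|a^*|^{4/3})\le\beta_k:=C_1\varepsilon^2\big(1+e^{3L|w|}s^{-1/2}+|k|^2\big).$$

4\. We now define a control. Choose $k\in K$ with $\mathcal L^kU\le\beta_k$ at the current state $(t,W_t,P_t)$. Keep it until $\mathcal L^kU=2\beta_k$, and then choose again. From the first time $\theta$ at which $(T-t)P_t(1-P_t)\le\varepsilon^4$, use the control $0$.

The switching times cannot accumulate. Otherwise some $k$ would be chosen infinitely often, and at the limiting state we would have $\beta_k\ge\mathcal L^kU=2\beta_k>0$.

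Since $U\ge-\varepsilon^2$ and $\mathbb E\int_0^\theta|\gamma|^2dt\le1$, Itô's formula and Fatou's lemma give

$$\mathbb E\,U(\theta,W_\theta,P_\theta)\le U(0,0,p)+2\,\mathbb E\int_0^\theta\beta_{\gamma_t}dt\le v(0,x,p)+C\varepsilon^2 .$$

Finally $P_T=P_\theta$, so (3.2) yields $J(\gamma)\le\mathbb E\,U(\theta,W_\theta,P_\theta)+C\varepsilon^2$. ∎

## 4 Lower bounds

In this section $\mu=0$, $\sigma=I$, and we start from $(t,x)=(0,0)$.

### 4.1 Drivers supported in the gaps of $K$

**Lemma 4.1.** *Let $g=1$, and let $f=f(z)\le0$ be $1$-Lipschitz and vanish on $K\cup\{0\}$. Then, for every $a\in\mathbb R^d$,*
$$\sup_p\,(v_K-v)(0,0,p)\ge c\,|f(a)|/\max(1,|a|^2).$$

*Proof.* For $K$-valued $\gamma$, the pair $(P^\gamma,\gamma\mathbf 1_{[0,\theta^\gamma]})$ solves the BSDE. Hence $v_K(0,0,p)=p$.

Let $Y$ be the process $\frac12+|f(a)|t+a\cdot W_t$, stopped at the time $\theta\le T$ when it leaves $(0,1)$ or reaches maturity. It solves the BSDE with $Z=a\mathbf 1_{[0,\theta]}$. By martingale representation, $Y_T=P_T^\gamma$ for some $\gamma$, with $p=\frac12+|f(a)|\mathbb E\theta$. For this $p$ we have $v\le\frac12$, so $v_K-v\ge|f(a)|\mathbb E\theta$.

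Itô's formula for $(Y-\frac12)^2$ gives $\frac14\mathbb P(\theta<T)\le(|a|+|a|^2)\mathbb E\theta$. Also $T\,\mathbb P(\theta=T)\le\mathbb E\theta$. Thus $\mathbb E\theta\ge c/\max(1,|a|^2)$. ∎

**Proposition 4.1.** *(i) We have $\mathcal E_{\rm Lip}(K)\ge c\chi_0(K)$.*

*(ii) If $K$ has at most $N\ge2$ elements, then $\mathcal E_{\rm sm}(K)\ge c(\log N/N)^{2/d}$.*

*Proof.* (i) The driver $f=-\operatorname{dist}(\cdot,K\cup\{0\})$ gives the lower bound $c\chi_0(K\cup\{0\})$. Put $\rho=1\wedge\operatorname{dist}(0,K)$. Then $\chi_0(K)\le\chi_0(K\cup\{0\})+\rho$. Testing a point of norm $\rho/2$ shows that $\rho\le2\chi_0(K\cup\{0\})$.

(ii) Let $\varepsilon=\kappa(\log N/N)^{1/d}$ with $\kappa\le1/2$. For the measure $|a|^{-d}da$, the annulus $\{1\le|a|\le1/\varepsilon\}$ has mass at least $c\log N$. Each set $\{a:|a-k|<\varepsilon|a|\}$ has mass at most $C\varepsilon^d$. For small $\kappa$, the annulus therefore contains a point $a$ with $\operatorname{dist}(a,K\cup\{0\})\ge\rho:=\varepsilon|a|$. Note that $\rho\le1$.

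Fix a smooth $\psi\ge0$, supported in the unit ball, with $\psi(0)>0$ and with first and second derivatives bounded by $1$. The driver $f(z)=-\rho^2\psi((z-a)/\rho)$ defines a market in $\mathcal M_{\rm sm}$. Lemma 4.1 gives an error of at least $c\rho^2/|a|^2=c\varepsilon^2$. ∎

### 4.2 A fixed market with a convex driver

The drivers above depend on $K$. In the next example the market is fixed, and only the driver fails to be smooth. Let

$$u(t,x)=2+\frac{e^{(t-T)/2}}{2d}\sum_{i=1}^d\sin x_i,\qquad g=\frac1{u(T,\cdot)},\qquad f(t,y,z)=|z|-\min\big(y,\tfrac14e^{t-T}\big).$$

**Proposition 4.2.** *This market satisfies (H), and its driver is convex in $(y,z)$. For every $K$ with at most $N$ elements, $(v_K-v)(0,0,\frac12)\ge cN^{-1/d}$.*

*Proof.* We have $\frac32\le u\le\frac52$ and $|\nabla u|\le\frac12$, and the first assertion follows by inspection.

1\. The process $u(t,W_t)$ is a martingale, and $\bar Y=e^{T-t}Y$ has driver $|z|+(y-\frac14)^+$. The choice $P_t=u(t,W_t)/4$ gives $\bar Y\equiv\frac14$. Hence $e^Tv(0,0,\frac12)\le\frac14$.

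2\. Let $\gamma$ be $K$-valued, and put $\alpha=\gamma\mathbf 1_{[0,\theta^\gamma]}$ and $\varphi=P^\gamma/u(t,W)$. Then $\varphi_0=\frac14$, $\varphi_T=\bar Y_T$ and

$$d\varphi=\zeta\cdot\Big(dW-\frac{\nabla u}u\,dt\Big),\qquad\zeta:=\frac{\alpha-\varphi\nabla u}u .$$

Let $\mathbb Q$ be the equivalent measure under which $W$ has drift $\zeta/|\zeta|$, with $0/0=0$. Under $\mathbb Q$, the drift of $\varphi$ is at least $\frac23|\zeta|$, and that of $\bar Y$ is at most $-(\bar Y-\frac14)^+$. It follows that $\bar Y\ge\varphi$ and $\mathbb E^{\mathbb Q}\varphi_t\ge\frac14$. Therefore

$$\bar Y_0-\tfrac14\ge\mathbb E^{\mathbb Q}\int_0^T\big(\tfrac23|\zeta|+(\varphi-\tfrac14)^+\big)dt\ge\tfrac12\,\mathbb E^{\mathbb Q}\int_0^T\big(|\zeta|+|\varphi-\tfrac14|\big)dt .$$

Since $\alpha-\frac14\nabla u=u\zeta+(\varphi-\frac14)\nabla u$, we deduce

$$\bar Y_0-\tfrac14\ge\tfrac15\,\mathbb E^{\mathbb Q}\int_0^T\operatorname{dist}\big(\tfrac14\nabla u(t,W_t),K\cup\{0\}\big)dt .$$

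3\. Let $t\in[T/2,T]$. Restricted to the event $\{W_t\in[1,2]^d\}$, the $\mathbb P$-law of $\nabla u(t,W_t)$ has mass at least $c$ and density at most $C$. The distance above thus exceeds $cN^{-1/d}$ on an event $E$ with $\mathbb P(E)\ge c$. By the Cauchy-Schwarz inequality, $\mathbb Q(E)\ge e^{-T}\mathbb P(E)^2$. The result follows. ∎

### 4.3 Linear markets

Let $g=1$ and $f(z)=-L\,\mathbf n\cdot z$, where $\mathbf n$ is a unit vector. This market belongs to all three classes. We have $J(\gamma)=\mathbb E^{\mathbb Q}[P_T^\gamma]$, where $W$ has drift $-L\mathbf n$ under $\mathbb Q$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $y=\Phi^{-1}(p)$. The Neyman-Pearson lemma gives, as in [12], $v(t,p)=\Phi(y-L\sqrt{T-t})$. Direct differentiation yields

$$v_t-L(\mathbf n\cdot k)v_p+\tfrac12|k|^2v_{pp}=\tfrac12v_{pp}|k-b\,\mathbf n|^2,$$

where

$$b=\frac{\phi(y)}{\sqrt{T-t}},\qquad v_{pp}=\frac{L\sqrt{T-t}}{\phi(y)}\,e^{Ly\sqrt{T-t}-L^2(T-t)/2}.$$

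In particular, $v(t,P^\gamma_t)$ is a bounded $\mathbb Q$-submartingale. If $\theta$ is the exit time of $(t,P_t^\gamma)$ from a compact subset of $[0,T)\times(0,1)$, then

$$J(\gamma)-v(0,p)\ge\tfrac12\,\mathbb E^{\mathbb Q}\int_0^\theta v_{pp}|\gamma-b\,\mathbf n|^2dt.\tag{4.1}$$

We shall also use the elementary bound

$$\mathbb E^{\mathbb Q}|P^\gamma_\theta-p|^2\le C\,\mathbb E^{\mathbb Q}\int_0^\theta|\gamma|^2dt.\tag{4.2}$$

**Proposition 4.3.** *The following bounds hold for a suitable choice of $\mathbf n$ and $p$.*

*(i) If $0<\rho\le c$ and $K$ has at most one point in $\{|a|<\rho\}$, then $v_K-v\ge c\,\omega(\rho)/\log(1/\rho)$.*

*(ii) If $K$ has at most $N$ elements, then $v_K-v\ge cN^{-2/d}$.*

*Proof.* (i) Choose $\mathbf n$ with $\mathbf n\cdot k\le0$ for the point $k\in K$ in the ball, if there is one. Define $y_0>0$ by $\phi(y_0)=\rho\sqrt T/8$, so that $y_0^2=2\log(1/\rho)+O(1)$. Start from $p=\Phi(y_0)$. Let $\theta$ be the first time at which $|y-y_0|=1/y_0$ or $t=y_0^{-2}$. For small $\rho$ we have, up to time $\theta$,

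$$\phi(y)\asymp\rho,\qquad c\rho\le b\le\rho/2,\qquad v_{pp}\ge c\rho^{-1}e^{L\sqrt Ty_0}.$$

Every $k\in K$ then satisfies $|k-b\mathbf n|^2\ge c(\rho^2+|k|^2)$. Moreover $\rho^2\theta+|P^\gamma_\theta-p|^2\ge c\rho^2/y_0^2$. By (4.1) and (4.2), every $K$-valued control satisfies
$$J(\gamma)-v\ge c\rho\,e^{L\sqrt Ty_0}/y_0^2,$$
which is the claim.

(ii) Start from $p=\Phi(2)$, and let $\theta$ be the first time at which $|y-2|=1$ or $t=T/2$. Up to $\theta$, we have $v_{pp}\ge c$, and $b$ stays in a fixed interval $[b_1,b_2]\subset(0,\infty)$.

Let $\rho=\kappa N^{-1/d}$ with $\kappa\le\min(1,b_1/2)$, and put

$$E=\{s\in[b_1,b_2]:\operatorname{dist}(s\mathbf n,K)<\rho\}.$$

In polar coordinates, the average over $\mathbf n$ of the length $|E|$ is at most $CN\rho^d$. We fix $\mathbf n$ with $|E|\le C\kappa^d$.

Let $\gamma$ be $K$-valued. Up to $\theta$, the semimartingale $b_t$ has drift bounded by $C(1+|\gamma|^2)$, and $d\langle b\rangle_t\asymp|\gamma|^2dt$. Also $\mathbb E^{\mathbb Q}\int_0^\theta|\gamma|^2dt\le C$ by Lemma 6.1(i). Tanaka's formula therefore bounds the expected local times of $b$ by $C$, and the occupation formula gives

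$$\mathbb E^{\mathbb Q}\int_0^\theta\mathbf 1_E(b)|\gamma|^2dt\le C\kappa^d .$$

If $|\gamma-b\mathbf n|<\rho$, then $b\in E$ and $|\gamma|\ge b_1/2$. Distinguishing this case from its complement, we get

$$1+|\gamma|^2\le C\rho^{-2}|\gamma-b\mathbf n|^2+C\,\mathbf 1_E(b)|\gamma|^2 .$$

Since $\theta+|P^\gamma_\theta-p|^2\ge c$, (4.2) shows that the expected integral of the left-hand side over $[0,\theta]$ is at least $c$. With (4.1), we obtain
$$c\le C\rho^{-2}(J(\gamma)-v)+C\kappa^d.$$
A small choice of $\kappa$ concludes the proof. ∎

## 5 Conclusions

We have determined, up to constants, the best uniform worst-case accuracy of $N$ controls in three classes of markets. A driver with kinks can halve the order. A smooth non-linearity costs only a logarithm, and the linear Black-Scholes model has order exactly $2/d$.

These results concern the control set alone, and the errors from time and space discretisation come on top of them. Our optimal sets contain the origin, which is allowed in the semi-discrete scheme of [1] but excluded in its finite difference version. We have not determined the order for the particular driver with different borrowing and lending rates.

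## 6 Appendix

### 6.1 Estimates for BSDEs

We use comparison and linearisation for Lipschitz BSDEs [11], and the following case of [8, Proposition 3.2]. Let $S\le T$ be a stopping time. Suppose that $-dy=F\,dt-z\cdot dW$ on $[0,S]$, with $y$ bounded and $|F|\le L|y|+L|z|+\psi$ for some adapted $\psi\ge0$. Then, for $q\ge2$,

$$\Big\|\sup_{[0,S]}|y|+\Big(\int_0^S|z|^2dt\Big)^{1/2}\Big\|_q\le C_q\Big\||y_S|+\int_0^S\psi\,dt\Big\|_q.\tag{6.1}$$

**Lemma 6.1.** *Let $\gamma,\gamma'\in\mathbb H^2$ and $q>1$.*

*(i) We have $0\le Y\le1$ and $\|\langle P^\gamma\rangle_T+\int_0^T|Z|^2dt\|_q\le C_q$. Almost surely, for all $s$,*
$$|Y_s-g(X_s)P_s^\gamma|\le C\sqrt{T-s}.$$

*(ii) We have $J(\gamma')-J(\gamma)\le e^{(q-1)L^2T/2}\,\|(P_T^{\gamma'}-P_T^\gamma)^+\|_{q/(q-1)}$.*

*(iii) We have $\mathbb E|P_T^{\gamma'}-P_T^\gamma|\le\|\gamma'-\gamma\|_{\mathbb H^2}$. Moreover, $v_K$ is the infimum of $J$ over simple $K$-valued controls.*

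*Proof.* (i) The bounds on $Y$ follow by comparison. The moment bounds follow from (6.1), applied to $Y$ and to $P^\gamma$. Itô's formula for $Y^2$ gives $\mathbb E[\int_s^T|Z|^2du\,|\mathcal F_s]\le C$. The last claim then follows from

$$Y_s-g(X_s)P^\gamma_s=\mathbb E\Big[(g(X_T)-g(X_s))P^\gamma_T+\int_s^Tf\,du\,\Big|\,\mathcal F_s\Big].$$

(ii) By linearisation, $J(\gamma')-J(\gamma)=\mathbb E[Hg(X_T)(P_T^{\gamma'}-P_T^\gamma)]$. Here $H>0$ is dominated by a stochastic exponential whose integrand is bounded by $L$. Thus $\|H\|_q\le e^{(q-1)L^2T/2}$, and Hölder's inequality applies.

(iii) After $\theta=\theta^\gamma\wedge\theta^{\gamma'}$, the martingale $P^{\gamma'}-P^\gamma$ keeps a sign which is known at time $\theta$. Hence
$$\mathbb E|P_T^{\gamma'}-P_T^\gamma|=\mathbb E|P_\theta^{\gamma'}-P_\theta^\gamma|\le\|\gamma'-\gamma\|_{\mathbb H^2}.$$
With (ii), this shows that $J$ is continuous on $\mathbb H^2$. Simple processes are dense, and projecting them onto $K$ at most doubles their distance to a $K$-valued process. ∎

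### 6.2 Link with the PDE formulation

For finite $K$, the approximation in [1] is defined as the viscosity solution $v_n$ of the Bellman equation with controls in $K$. It coincides with $v_K$.

Indeed, the appendix of [1] represents each frozen-control step of the PCPT scheme by the system (1.1) on one cell. By comparison and backward induction, the PCPT solution at a grid time is the minimum of $J$ over the $K$-valued controls which are constant on the cells. Along dyadic refinements, these minima converge to $v_K$, by the argument of Lemma 6.1(iii). By the convergence theorem of [1, Section 2.2], they also converge to $v_n$.
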